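\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The small singular values of the single-quadrant ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The single-quadrant approximate discrete Radon transform (ADRT) of an
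$N\times N$ image, with $N$ a power of two, is a product of $\log N$ levels whose
singular values are known explicitly. We ask how the small singular values of
the product are distributed. For each fixed $0<\alpha<1$, we prove that the
number of them below $N^{-\alpha\log N}$ is $N^{F(\alpha)+o(1)}$ as
$N\to\infty$, where $F$ is an explicit entropy function that counts periodic
binary words. We deduce that the level-by-level pseudo-inverse SPIFE, although
it reads all four quadrants, amplifies at least $N^{F(\alpha)-o(1)}$ directions
by $N^{\alpha\log N}$ or more. Its norm is $N^{\log N+\cO(1)}$, which exceeds
that of the Moore--Penrose inverse of one quadrant by a factor
$N^{\log\log N+\cO(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

The singular values of the Radon transform decay slowly when lines of all
directions are measured, and become exponentially small when a range of
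directions is missing \cite{Louis}. The approximate discrete Radon transform
(ADRT) \cite{Brady,GD,Press} replaces the lines by recursively defined digital
lines, so that an $N\times N$ image with $N=2^n$ is transformed in
$\cO(N^2\log N)$ additions. All logarithms in this paper have base two.

One quadrant of directions is computed in $n$ levels. At the start, each column
of the image is a strip with the single slope $s=0$. A level merges each pair
of neighboring strips $f_0,f_1$ into a strip $g$,
\begin{equation}\label{eq:level}
\begin{aligned}
g(h,2s)&=f_0(h,s)+f_1(h+s,s),\\
g(h,2s+1)&=f_0(h,s)+f_1(h+s+1,s).
\end{aligned}
\end{equation}
The data of slope $s$ are indexed by the offsets $-s\le h<N$ and are extended by
zero. This factors the \emph{single-quadrant ADRT} as
$R^n_n=S^n_n\cdots S^n_1$. The full ADRT applies $R^n_n$ to four rotated or
reflected copies of the image.

Li, Otness, Ren and Rim \cite{LORR} found the singular value decomposition of
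every factor $S^n_m$. The singular values of a factor lie between about $1/N$
and $2$, so those of the product lie between $N^{-\log N-\cO(1)}$ and $N$. In
this work we ask how they are distributed over this very wide range. Let
\begin{equation}
\cN_n(\alpha):=\#\{\text{singular values of $R^n_n$ that are at most }
N^{-\alpha\log N}\}.
\end{equation}
Our main result (Thm.~\ref{thm:main}) is that, for each fixed $0<\alpha<1$,
\begin{equation}\label{eq:law}
\cN_n(\alpha)=N^{F(\alpha)+o(1)}\qquad\text{as }n\to\infty,
\end{equation}
where, with $H$ the binary entropy function,
\begin{equation}\label{eq:F}
F(\alpha):=\max\bigl\{2(1-\mu)+a_1H(\rho_1)+a_2H(\rho_2)
\mid \mu(1-\kappa)\ge\alpha\bigr\}.
\end{equation}
The maximum is over integers $q\ge1$ and reals $a_1,a_2\ge0$ and
$\rho_1,\rho_2\in[0,1]$, with
\begin{equation}\label{eq:param}
(q+1)a_1+qa_2=1,\qquad \mu:=a_1+a_2,\qquad
\kappa:=(q+1)a_1\rho_1+qa_2\rho_2 .
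\end{equation}
We have $F(\alpha)=H(\alpha)$ for $4/5\le\alpha<1$, and
$F(\alpha)=2-\alpha\log3+\cO(\alpha^2)$ as $\alpha\to0$.

The formula has a simple meaning. To the precision of \eqref{eq:law}, the small
singular values are distributed like the following list:
\begin{quote}
for each $1\le m\le n$ and each binary word of length $n$ with period $m$, take
$4^{n-m}$ copies of $2^{-mk}$, where $k$ is the number of ones in the word.
\end{quote}
Indeed, a word of period $m=\mu n$ is determined by $a_1n$ letters that occur
$q+1$ times and $a_2n$ letters that occur $q$ times, and $\rho_1,\rho_2$ are the
densities of zeros in these two groups. Words appear because, at a frequency of
size $2^{-m}$ in the offset, every level has one singular value near $2$ and one
of size $2^{-m}$. The content of \eqref{eq:law} is that levels $m$ apart behave
as if they made the same choice between the two. The upper bound comes from
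low-rank expansions. The lower bound is the harder part, since cancellation
between the levels has to be excluded.

The result bears on the inverse SPIFE of \cite{LORR}, which composes
pseudo-inverses of the levels of the full ADRT. That paper reports the growth of
rounding errors in SPIFE, but suggests that, because all four quadrants are
used, its asymptotic stability should be that of the full-angle problem. In the
operator norm this is not so (Thm.~\ref{thm:spife}). For fixed $0<\alpha<1$, the
matrix $\cS_n$ of SPIFE has at least $N^{F(\alpha)-o(1)}$ singular values above
$N^{\alpha\log N}$. Moreover,
\begin{equation}\label{eq:norms}
\|\cS_n\|=N^{\log N+\cO(1)},\qquad
\|(R^n_n)^\dagger\|=N^{\log N-\log\log N+\cO(1)}.
\end{equation}

The ill-conditioning of one quadrant was observed in \cite{Press,Oliva}. An
exact inverse is given in \cite{Rim20}, and its response to a point datum is
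computed in \cite{LRR}. The closest earlier work is that of Rim
\cite[Sec.~3]{Rim26}, whose Fourier representation of the levels we use. At an
offset frequency $\theta$ he proves the lower bound $(2\sin(\theta/4))^n$ for
the smallest singular value, and finds numerically that it is nearly attained by
a Thue--Morse vector. In \cite[Rem.~3.2]{Rim26} he considers whether the level
decompositions can be composed at a fixed frequency, concludes that they
constrain only the extremes of the spectrum, and compares numerically with the
products of the level singular values. Those products correspond to all binary
words, which is the case $m=n$ of our list. The superpolynomial growth of the
condition number of $R^n_n$ is reported there on numerical evidence. We know of
no earlier asymptotic count of the singular values. For straight lines the
analogous matrices are Fourier submatrices, which are exponentially
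ill-conditioned \cite{Barnett}; the scale $N^{-\alpha\log N}$ comes from the
digital lines.

\section{Notation, preliminaries, and outline}

\subsection{Notation and preliminaries}

We write $[k]=\{0,\dots,k-1\}$. Norms are Euclidean or operator norms unless
marked otherwise. Let $\rank_t X$ be the number of singular values of $X$ that
exceed $t$. Equivalently, it is the least rank of a matrix within distance $t$
of $X$. The number of singular values at most $t$ is the largest dimension of a
subspace on which $\|Xx\|\le t\|x\|$. Complexification does not change singular
values, so we allow complex images. Throughout, $n$ is large. A quantity is
\emph{negligible} if it is $\cO(2^{-Kn^2})$ for every $K$. For example, the error
in replacing $e^{\iu t}$, $|t|\le2\pi$, by the first $n^2$ terms of its Taylor
series is negligible.

For a slope $s\in[2^\nu]$ and a column $j\in[2^\nu]$ we number the binary digits
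in opposite orders,
\[
s=\sum_{l\in[\nu]}s_l2^{\nu-1-l},\qquad j=\sum_{l\in[\nu]}j_l2^l,
\]
and write $|s|,|j|$ for the digit sums. For a set $T$ of positions, the Walsh
function $\chi_T$ is $-1$ raised to the sum of the digits in $T$. Let $\cP_r$ be
the span of the $\chi_T$ with $|T|\le r$, that is, the polynomials of degree at
most $r$ in the digits. On $\nu$ digits,
$\dim\cP_{\rho\nu}\le2^{\nu H(\rho)}$ for $\rho\le1/2$. Put
\begin{equation}\label{eq:d}
d^\pm_\nu(s,j):=\sum_{l<k}2^{k-l-1}s_lj_k\pm\sum_l s_lj_l
=\sum_l s_l\bigl(\lfloor j/2^{l+1}\rfloor\pm j_l\bigr),
\end{equation}
and define two $2^\nu\times2^\nu$ matrices,
\[
A_\nu(z):=\bigl(z^{d^+_\nu(s,j)}\bigr)_{s,j},\qquad
C_\nu(z):=\bigl(z^{d^-_\nu(s,j)}\bigr)_{s,j}.
\]
Induction on \eqref{eq:level} gives $R^n_n[x](h,s)=\sum_jx(h+d_n^+(s,j),j)$; see
also \cite{LRR,Rim26}. With $\hat x(z):=\sum_ix(i,\cdot)z^{-i}$, this reads
\begin{equation}\label{eq:symbol}
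\widehat{R^n_n[x]}(z)=A_n(z)\hat x(z).
\end{equation}

The first identity below is a Fourier form of the inversion formula of
\cite{Rim20,LRR}. We use it to turn small singular values into large ones.

\begin{lemma}[Duality]\label{lem:dual}
For $z\ne0,1$,
\begin{align*}
A_\nu(z)^{-1}(j,s)&=(z-1)^{-\nu}(-1)^{|j|+|s|}z^{\nu-|j|-|s|-d^-_\nu(s,j)},\\
C_\nu(z)^{-1}(j,s)&=(z^{-1}-1)^{-\nu}(-1)^{|j|+|s|}z^{-\nu+|j|+|s|-d^+_\nu(s,j)}.
\end{align*}
If also $|z|=1$, the singular values of $A_\nu(z)$ are the numbers
$|1-z|^\nu/\sigma$, where $\sigma$ runs through the singular values of
$C_\nu(z)$.
\end{lemma}

\begin{proof}
Multiply the first formula by $A_\nu(z)(s',j)$ and sum over the digits of $j$.
The result is
\[
(z-1)^{-\nu}(-1)^{|s|}z^{\nu-|s|}\prod_k(1-z^{e_k}),\qquad
e_k=s_k+s'_k-1+\sum_{l<k}2^{k-l-1}(s'_l-s_l).
\]
If $s\ne s'$, then $e_k=0$ at the first position where they differ. If $s=s'$,
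then $e_k=2s_k-1$ and the expression equals $1$. The second formula is checked
in the same way, with $1-s_k-s'_k$ in place of $s_k+s'_k-1$. For $|z|=1$, the
first formula says that $(z-1)^\nu A_\nu^{-1}$ equals $C_\nu^*$ up to diagonal
unitary factors.
\end{proof}

\subsection{Outline}

In Sec.~\ref{sec:upper} we expand $C_n$ into terms of controlled size and rank,
which gives the upper bound in \eqref{eq:law}. In Sec.~\ref{sec:lower} we prove
the matching lower bound at most frequencies of a given size. The frequencies
are assembled into square images in Sec.~\ref{sec:main}, and SPIFE is treated in
Sec.~\ref{sec:spife}.

\section{Low-rank expansion of the dual matrix}\label{sec:upper}

Let $1\le m\le n$ and $z=e^{\iu\theta}$ with $|\theta|\le2\pi2^{-m}$. Write
$n=qm+\ell_1$ with $0\le\ell_1<m$. We cut the positions $[n]$ into $2q+1$
consecutive \emph{segments}, whose lengths $\ell_i$ equal $\ell_1$ for odd $i$
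and $m-\ell_1$ for even $i$. Thus any two consecutive segments have total length
$m$. Put $n_p=\ell_1+\dots+\ell_p$. The digits in segment $i$ of
$s,j\in[2^{n_p}]$ form a slope $u_i$ and a column $v_i$ in $[2^{\ell_i}]$, and
\eqref{eq:d} gives
\begin{equation}\label{eq:split}
d^-_{n_p}(s,j)=\sum_{i\le p}d^-_{\ell_i}(u_i,v_i)
+\sum_{i<k\le p}2^{n_{k-1}-n_i}u_iv_k .
\end{equation}

Within a segment we separate the straight line from the sawtooth deviations, as
is done for digital lines in \cite{SK}. By \eqref{eq:d},
$d^-_\ell(s,j)=sj/2^\ell+\sum_ls_l\psi_l(j)$ with $|\psi_l|\le2$. Hence
\[
z^{d^-_\ell(s,j)}=e^{\iu\theta sj/2^\ell}\sum_{r=0}^{\ell}\pi_{\ell,r}(s,j),
\qquad
\pi_{\ell,r}(s,j):=\sum_{|T|=r}\prod_{l\in T}s_l\bigl(e^{\iu\theta\psi_l(j)}-1\bigr).
\]
The matrix $\pi_{\ell,r}$ has rank at most $\binom\ell r$, its columns lie in
$\cP_r$, and its entries are at most $2^\ell(2|\theta|)^r$ in modulus. We obtain
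$C_{n_p}=\sum_\br C_\br$, a sum over the \emph{types} $\br=(r_1,\dots,r_p)$, where
\begin{equation}\label{eq:type}
C_\br(s,j):=\exp\Bigl(\iu\theta\sum_{i<k\le p}2^{n_{k-1}-n_i}u_iv_k\Bigr)
\prod_{i\le p}e^{\iu\theta u_iv_i/2^{\ell_i}}\pi_{\ell_i,r_i}(u_i,v_i).
\end{equation}
Write $|\br|=\sum r_i$. The partition used in the next proof is the one behind
butterfly algorithms \cite{CDY}.

\begin{lemma}\label{lem:type}
We have $\|C_\br\|\le2^{-m|\br|+\cO(n)}$. For each $i<p$, the matrix $C_\br$ is
within negligible distance of a matrix of rank at most
\[
n^6\,2^{n_p-m}\binom{\ell_i}{r_i}\binom{\ell_{i+1}}{r_{i+1}}.
\]
\end{lemma}

\begin{proof}
The norm bound follows from the bound on the entries. Fixing
$u_1,\dots,u_{i-1}$ and $v_{i+2},\dots,v_p$ partitions $C_\br$ into $2^{n_p-m}$
blocks. On one block, each factor of \eqref{eq:type} depends on the row alone or
on the column alone, except for $\pi_{\ell_i,r_i}$, $\pi_{\ell_{i+1},r_{i+1}}$
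and the three exponentials with phases
\[
\theta u_iv_i/2^{\ell_i},\qquad \theta u_{i+1}v_{i+1}/2^{\ell_{i+1}},\qquad
\theta u_iv_{i+1}.
\]
These phases are at most $2\pi$ in modulus. Replace each exponential by $n^2$
terms of its Taylor series. Rank is submultiplicative under entrywise products
and subadditive over the blocks, which gives the bound.
\end{proof}

To compare the different pairs of consecutive segments we use the weights
$c_{2k-1}=q+1-k$ and $c_{2k}=k$ for $1\le k\le q$, with $c_0=c_{2q+1}=0$. They
satisfy
\begin{equation}\label{eq:weights}
\sum_ic_i=q(q+1),\qquad
c_{i-1}+c_i=\begin{cases}q&i\text{ odd},\\ q+1&i\text{ even}.\end{cases}
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For fixed $0<\alpha<1$, $\cN_n(\alpha)\le N^{F(\alpha)+o(1)}$.
\end{theorem}

\begin{proof}
All offsets lie in $(-N,N)$. By \eqref{eq:symbol} and Parseval's identity at the
$2N$ roots of $z^{2N}=-1$, the map $R^n_n$ has the same singular values as the
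restriction of $\bigoplus_zA_n(z)$ to a subspace. It therefore suffices to count
the singular values at most $2^{-\alpha n^2}$ of these matrices.

Assign to each root $z=e^{\iu\theta}$, $|\theta|\le\pi$, an integer $1\le m\le n$
with $\frac\pi22^{-m}\le|\theta|\le2\pi2^{-m}$. Then $|1-z|\ge2^{-m}$, and each
$m$ is assigned to $\cO(2^{n-m})$ roots. By Lem.~\ref{lem:dual}, the count at $z$
is at most the number of singular values of $C_n(z)$ that are at least
$t=2^{\alpha n^2-mn}$. Since $\|C_n\|\le N$, we may assume $m\ge\alpha n-1$. Then
$q$ is bounded and there are $n^{\cO(1)}$ types.

For a large constant $K$, the types with $m(n-|\br|)<\alpha n^2-Kn$ contribute a
matrix of norm at most $t/2$. For any other type, let $a_i=\ell_i/n$, and let
$\rho_1,\rho_2$ be the means of $r_i/\ell_i$ over the odd and the even $i$, with
$\rho_1=0$ if $\ell_1=0$. These parameters have $\mu=m/n$ and $\kappa=|\br|/n$,
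so they are admissible for $F(\alpha-K/n)$. By \eqref{eq:weights} and the
concavity of $H$,
\[
\frac1{q(q+1)}\sum_{i=1}^{2q}c_i
\log\left[\binom{\ell_i}{r_i}\binom{\ell_{i+1}}{r_{i+1}}\right]
\le\ell_1H(\rho_1)+\ell_2H(\rho_2).
\]
Apply Lem.~\ref{lem:type} with the best $i$, and sum over the types and the
roots. This gives $\cN_n(\alpha)\le N^{F(\alpha-K/n)+o(1)}$. In \eqref{eq:F} we
have $q\le1/\mu\le1/\alpha$, so $F(\alpha-K/n)\to F(\alpha)$ by compactness.
\end{proof}

\section{Lower bound at a single frequency}\label{sec:lower}

In this section we fix $q\ge1$, $a_1,a_2>0$ as in \eqref{eq:param}, and
$\lambda>0$. We take
\begin{equation}\label{eq:gibbs}
\rho_1=\frac1{1+2^{(q+1)\lambda}},\qquad\rho_2=\frac1{1+2^{q\lambda}},
\end{equation}
so that $H'(\rho_1)=(q+1)\lambda$ and $H'(\rho_2)=q\lambda$. Extend $a_i$ and
$\rho_i$ with period two in $i$, and set
\[
\cH_i=a_iH(\rho_i),\qquad\cH=\cH_1+\cH_2,\qquad
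\kappa_p=\sum_{i\le p}a_i\rho_i,\qquad\tau=2^{-\mu n^2}.
\]
Thus $\kappa_{2q+1}=\kappa$, and a factor $2^{o(n^2)}$ is $\tau^{o(1)}$. We use
the segments for $m=\lfloor\mu n\rfloor$. There are $2q+1$ of them, and
$\ell_i=a_in+\cO(1)$. The frequency ranges over
\[
\Theta_n:=[2^{-m-w},2^{1-m-w}],\qquad w=\lceil n^{9/10}\rceil .
\]
A statement holds for \emph{most} $\theta$ if it holds outside a subset of
$\Theta_n$ of relative measure $o(1)$.

We show that if the matrix built from $p+1$ segments has too few large singular
values, then so does the matrix built from $p$ segments. Three lemmas prepare
this step.

\subsection{Walsh functions in the row space}

Let $L=\lfloor n^{1/3}\rfloor$, $g=\lceil\frac12\log n\rceil$ and $Q=2^g$. Cut
each segment into consecutive \emph{cells} of $L+g$ positions, followed by fewer
than $L+g$ leftover positions. The first $L$ positions of each cell are
\emph{free}. A column is \emph{admissible} if its digits vanish at all positions
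that are not free. The admissible values of $v_i$ form a set $\cJ_i$ with
$|\cJ_i|=2^{\ell_i-o(n)}$. Giving up these digits lets us cancel the interaction
between the cells.

\begin{lemma}\label{lem:walsh}
Let $\theta\in\Theta_n$. Consider one segment, or the first two segments
together, and let $\nu\le m$ be the number of positions. For each set $T$ of free
positions there is a row vector $\gamma_T$ with
\[
\|\gamma_T\|_1\le\tau^{-|T|/n-o(1)},\qquad
|(\gamma_TC_\nu)(j)-\chi_T(j)|\le N^{-3}\quad\text{for all admissible }j,
\]
uniformly in $T$ and $\theta$. It is a tensor product in which the factor for a
cell depends only on the part of $T$ in that cell.
\end{lemma}

\begin{proof}
We use only rows $s$ whose leftover digits vanish. Consider a cell starting at
position $c$. Let $s',j'\in[2^L]$ be formed by the free digits of $s,j$ in the
cell, let $t\in[Q]$ be formed by the other $g$ digits of $s$, and put
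$J=\lfloor j/2^{c+L+g}\rfloor$. For admissible $j$, \eqref{eq:d} shows that
$C_\nu(s,j)$ is the product over the cells of
\begin{equation}\label{eq:cell}
C_L(s',j')\,e^{\iu\theta J(Qs'+t)}.
\end{equation}

Let $\omega_{s'}(t)$ be the Lagrange weights for extrapolating from the nodes
$t\in[Q]$ to the point $-Qs'$. This point is within $Q2^L$ of each node, so
$\|\omega_{s'}\|_1\le2^{\cO(LQ)}$. Since $JQ2^L\le j<2^m$, the remainder formula
for $t\mapsto e^{\iu\theta Jt}$ gives
\[
\Bigl|\sum_t\omega_{s'}(t)e^{\iu\theta J(Qs'+t)}-1\Bigr|
\le(\theta JQ2^L)^Q\le2^{-(w-1)Q}.
\]

Let $T'$ be the part of $T$ in the cell and put $\gamma'=\chi_{T'}C_L^{-1}$. By
Lem.~\ref{lem:dual},
\[
|\gamma'(s')|=|1-z|^{-L}\prod_{k\in T'}|1+z^{e_k}|\prod_{k\notin T'}|1-z^{e_k}|
\]
with integers $|e_k|\le2^L$. As $|1-z^e|\le|e||1-z|$, we get
$\|\gamma'\|_1\le\theta^{-|T'|}2^{\cO(L^2)}$.

Summing \eqref{eq:cell} against $\gamma'(s')\omega_{s'}(t)$ therefore yields
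$\chi_{T'}(j')$ with an error at most $2^{\cO(nL)-(w-1)Q}$. This is less than
$N^{-4}$, because $nL\le n^{4/3}$ and $wQ\ge n^{7/5}$. Let $\gamma_T$ be the
tensor product of these vectors over the at most $n/L$ cells. The total error is
at most $N^{-3}$, and $\|\gamma_T\|_1\le\theta^{-|T|}2^{\cO(nL+nQ)}$.
\end{proof}

\subsection{Coupling of levels that are $m$ apart}

Fix a segment $i$, and write $\ell,\rho,\cJ$ for $\ell_i,\rho_i,\cJ_i$. Let
$\eps>0$ satisfy $\rho+2\eps<1/2$. Let $\cT$ be the family of sets of free
positions that are arbitrary in the cells containing one of the first
$\lceil\eps\ell\rceil$ positions, and have exactly
$\lfloor(\rho+2\eps)L\rfloor$ elements in every other cell. Then
\begin{equation}\label{eq:T}
|T|\le(\rho+3\eps)\ell+o(n)\quad(T\in\cT),\qquad
|\cT|\ge2^{\ell H(\rho+2\eps)-o(n)}.
\end{equation}
Define
\[
W:=|\cT|^{-1/2}\bigl(\chi_T(v)\bigr)_{T\in\cT,\,v\in\cJ},\qquad
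\Phi:=\diag\bigl(e^{\iu\theta2^{m-\ell}uv}\bigr)_{u\in[2^\ell],\,v\in\cJ}.
\]
The rows of $W$ are orthogonal and $\|W\|^2=|\cJ|/|\cT|$. By \eqref{eq:split},
$\Phi$ is the phase that couples $u_{i-2}$ to $v_i$. The next lemma says that a
vector of low degree in $u$ can nearly always be recovered, after this phase is
applied, from Walsh coefficients of slightly higher degree in $v$.

\begin{lemma}\label{lem:trans}
There is $\delta=\delta(\rho,\eps)>0$ such that the following holds for most
$\theta$. For every orthogonal projection $\Pi$ on $\CC^\cT$ whose kernel has
dimension at most $2^{\ell H(\rho)}$, the inequality
\[
\|(\Id\otimes\Pi W)\Phi y\|\ge\tfrac12\|y\|
\]
holds on a subspace of $\cP_{(\rho+\delta)\ell}\otimes\CC^\cJ$ of codimension at
most $2^{\ell(1+H(\rho)-\delta)}$.
\end{lemma}

\begin{proof}
Among the sets of at most $(\rho+\delta)\ell$ digits of $u$, let $\cU$ consist of
those that contain at most $\rho t+\eps^2\ell$ of the $t$ most significant
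digits, for every $t$. If digits are chosen independently with probability
$\rho$, each set of size at most $(\rho+\delta)\ell$ has probability at least
$1/D$, where $D=2^{\ell(H(\rho)+\delta H'(\rho))}$. Thus $|\cU|\le D$. By
Hoeffding's inequality, at most $\ell e^{-2\eps^4\ell}D$ sets have been
discarded.

Let $P$ be the orthogonal projection onto the span of $\{\chi_T\mid T\in\cU\}$,
and let $K=W^*W$. On the range of $P\otimes\Id$, the Gram matrix of
$(\Id\otimes\Pi W)\Phi$ is $\Id+G_1-G_2$, where $G_1$ and $G_2$ are the
compressions of
\[
\Phi^*\bigl(\Id\otimes(K-\Id)\bigr)\Phi\qquad\text{and}\qquad
\Phi^*\bigl(\Id\otimes W^*(\Id-\Pi)W\bigr)\Phi .
\]
The matrix $G_2$ is positive semidefinite, and
\begin{equation}\label{eq:G2}
\tr G_2=|\cU|\tr W^*(\Id-\Pi)W\le|\cU||\cJ|\,2^{\ell H(\rho)}/|\cT| .
\end{equation}
The matrix $G_1$ does not depend on $\Pi$. Since $K(v,v)=1$, its Frobenius norm
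is given by
\[
\|G_1\|_F^2=\sum_{v\ne v'}K(v,v')^2\,\Gamma(\theta2^{m-\ell}|v-v'|),\qquad
\Gamma(\omega):=\|P\diag(e^{\iu\omega u})P\|_F^2 .
\]
We estimate the terms with $2^{t-1}\le|v-v'|<2^t$, for each $1\le t\le\ell$.

The kernel $K$ is a product over the cells of factors of modulus at most $1$. It
vanishes unless $v$ and $v'$ agree in the first $\lceil\eps\ell\rceil$ digits, so
we may assume $t>\eps\ell$. By Parseval's identity, the square of one factor,
summed over the digits of $v'$ in its cell, equals $1$ or
$2^L/\binom{L}{\lfloor(\rho+2\eps)L\rfloor}$. The values $v'$ in question lie in
three dyadic intervals of length $2^t$. Hence
\begin{equation}\label{eq:K}
\sum_{v':\,|v-v'|<2^t}K(v,v')^2\le2^{t(1-H(\rho+2\eps))+o(n)}.
\end{equation}

Next, label the digit of $u$ of weight $2^k$ by $k$. In the Walsh basis,
\[
\Gamma(\omega)=\sum_{T,T'\in\cU}\ \prod_{k\in T\triangle T'}\sin^2(2^{k-1}\omega)
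\prod_{k\notin T\triangle T'}\cos^2(2^{k-1}\omega).
\]
As $\theta$ runs over $\Theta_n$, the argument $\omega$ runs over a subinterval
of $[0,2\pi2^{t-\ell}]$ of relative length at least $2^{-w-4}$. Since
$\Gamma\ge0$, we may average over the whole interval at the cost of a factor
$2^{o(n)}$. For $k<\ell-t$, bound the squared cosines by $1$ and the squared
sines by $\pi^24^{k+t-\ell}$. Summing over this part of $T'$ gives at most
$e^{\pi^2/3}$. The remaining $t$ factors are $(1\pm\cos2^k\omega)/2$. Their
product has mean $2^{-t}$, because no nonempty signed sum of distinct powers of
two is zero. The corresponding part of $T'$ has at most $(\rho+\eps)t$ elements,
so there are at most $2^{tH(\rho+\eps)}$ choices for it. The mean of $\Gamma$ is
therefore at most
\[
|\cU|\,2^{-t(1-H(\rho+\eps))+o(n)}.
\]
Together with \eqref{eq:K}, this bounds the mean of $\|G_1\|_F^2$ over $\Theta_n$
by
\[
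|\cU||\cJ|\,2^{-\eps\ell(H(\rho+2\eps)-H(\rho+\eps))+o(n)}.
\]

By Markov's inequality, \eqref{eq:T} and \eqref{eq:G2}, there is
$c=c(\rho,\eps)>0$ such that, for most $\theta$ and all $\Pi$,
\[
16\|G_1\|_F^2+4\tr G_2\le2^{-c\ell}D|\cJ| .
\]
The left side bounds the number of eigenvalues of $G_1$ and $G_2$ that exceed
$1/4$ in modulus. On the orthogonal complement of the corresponding eigenvectors,
the quadratic form of $\Id+G_1-G_2$ is at least $\frac12\|y\|^2$. The total
codimension is at most $(2^{-c\ell}+\ell e^{-2\eps^4\ell})D2^\ell$, which meets
the stated bound if $\delta$ is small.
\end{proof}

\subsection{Induction over the segments}

The choice \eqref{eq:gibbs} singles out one dominant type at every stage.

\begin{lemma}\label{lem:rigid}
Let $2\le p\le2q$ and $\zeta>0$. There is $0<\xi<\rho_p$ such that every
$(t_1,\dots,t_p)\in[0,1]^p$ satisfying
\begin{enumerate}
\item[(a)] $\sum_{i\le p}a_it_i\le\kappa_p+\xi$,
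\item[(b)] $a_iH(t_i)+a_{i+1}H(t_{i+1})\ge\cH-\xi$ for all $i<p$,
\item[(c)] $t_p\ge\rho_p-\xi$,
\end{enumerate}
has $|t_i-\rho_i|\le\zeta$ for all $i$.
\end{lemma}

\begin{proof}
By compactness it suffices to show that $\xi=0$ forces $t_i=\rho_i$. By
\eqref{eq:weights} and \eqref{eq:gibbs},
$(c_{i-1}+c_i)H'(\rho_i)=q(q+1)\lambda$ for every $i$. Sum the inequalities (b)
with the weights $c_i$, and bound each $H(t_i)$ by the tangent at $\rho_i$. This
gives
\[
0\le q(q+1)\lambda\sum_{i\le p}a_i(t_i-\rho_i)-c_pa_pH'(\rho_p)(t_p-\rho_p).
\]
The right side is at most $0$ by (a) and (c). Every tangent bound was used with
a positive weight, so each is an equality. Strict concavity gives $t_i=\rho_i$.
\end{proof}

Let $\widetilde C_p$ be the matrix $C_{n_p}(e^{\iu\theta})$ with only its
admissible columns kept. Write $P_U^\perp$ for the orthogonal projection with
kernel $U$.

\begin{definition}
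A frequency $\theta$ is \emph{$(p,\eta)$-deficient} if there is a space $U$ of
functions of $u_p$ such that
\[
\dim U\le N^{\cH_p-\eta},\qquad
\rank_{\tau^{\kappa_p+\eta}}\bigl[(\Id\otimes P_U^\perp)\widetilde C_p\bigr]
\le2^{n_p-m}N^{\cH-\eta}.
\]
\end{definition}

\begin{lemma}\label{lem:base}
For fixed $\eta>0$ and large $n$, no $\theta\in\Theta_n$ is $(2,\eta)$-deficient.
\end{lemma}

\begin{proof}
For $i=1,2$, let the rows of $W_i$ be the functions $\chi_T$ on $\cJ_i$, where
$T$ runs through the sets of $\lfloor\rho_i\ell_i\rfloor$ free positions of
segment $i$. There are $N^{\cH_i+o(1)}$ rows, and they are orthogonal with norm at
least $1$. Lem.~\ref{lem:walsh} provides matrices $\Lambda_1,\Lambda_2$ with
\[
\|\Lambda_1\otimes\Lambda_2\|\le\tau^{-\kappa_2-o(1)},\qquad
\|(\Lambda_1\otimes\Lambda_2)\widetilde C_2-W_1\otimes W_2\|\le N^{-2}.
\]
Suppose $U$ is as in the definition, and put $\Pi=P^\perp_{\Lambda_2U}$. Then
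$\Pi\Lambda_2=\Pi\Lambda_2P_U^\perp$. Since $n_2=m$, it follows that
$W_1\otimes\Pi W_2$ is within $o(1)$ of a matrix of rank at most $N^{\cH-\eta}$.
But $W_1\otimes\Pi W_2$ has $N^{\cH-o(1)}$ singular values that are at least $1$,
a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
Let $2\le p\le2q$ and $\eta>0$. There is $\eta'>0$ such that, for most $\theta$,
if $\theta$ is $(p+1,\eta)$-deficient then it is $(p,\eta')$-deficient.
\end{lemma}

\begin{proof}
Write $\ell=\ell_{p\pm1}$, $\rho=\rho_{p\pm1}$, $v=v_{p+1}$, $\cJ=\cJ_{p+1}$ and
$\Delta=2^{n_{p+1}-m}N^\cH$. We choose constants in the following order. Take
$\eps<\eta/4$ with $\rho+2\eps<1/2$, and take $W$ and $\delta$ from
Lem.~\ref{lem:trans} for segment $p+1$. Take $\zeta>0$ so small that, with
$k=\lceil2\sqrt\zeta\,n\rceil$ and $n$ large,
\begin{equation}\label{eq:zeta}
(\rho+\zeta)\ell+k\le(\rho+\delta)\ell,\qquad
\dim\cP_{(\rho_p+\zeta)\ell_p+k}\le N^{\cH_p}2^{\delta\ell/2},
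\end{equation}
where the last space consists of functions of $u_p$. Finally take $\xi$ from
Lem.~\ref{lem:rigid}. Let $\theta$ be $(p+1,\eta)$-deficient with the space $U$,
and assume that the conclusion of Lem.~\ref{lem:trans} holds at $\theta$.

Call a matrix \emph{thin} if it is within $\tau^{\kappa_p+c}$ of a matrix of rank
at most $\Delta N^{-c}$, where $c>0$ depends only on the constants fixed so far.
A sum of two thin matrices is thin. So is the product of a thin matrix with a
matrix of norm $2^{\cO(n)}$.

Let $C'$ consist of the admissible columns of $C_\ell$. By \eqref{eq:split},
\[
\widetilde C_{p+1}=(\Id\otimes C')\,\Phi X,\qquad
X:=\Psi E\,(\widetilde C_p\otimes\Id).
\]
The rows of $X$ are indexed by $(u_1,\dots,u_p,v)$. The three diagonal unitary
matrices contain the phases that involve $v$. Namely
$E=\diag(e^{\iu\theta u_pv})$, the matrix $\Phi$ is that of Lem.~\ref{lem:trans}
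in the variables $(u_{p-1},v)$, and $\Psi$ depends only on $u_1,\dots,u_{p-2},v$.

\emph{Step 1: removing the last segment.} By Lem.~\ref{lem:walsh} and
\eqref{eq:T} there is a matrix $\Lambda$ with
\[
\|\Lambda\|\le\tau^{-a_{p+1}\rho-3\eps-o(1)},\qquad\|\Lambda C'-W\|\le N^{-2}.
\]
Put $\Pi=P^\perp_{\Lambda U}$ and $B=(\Id\otimes\Pi\Lambda C')\Phi$. Then
$\|B\|\le N$, and $B$ acts only on the variables $(u_{p-1},v)$. By deficiency,
\[
BX=(\Id\otimes\Pi\Lambda)(\Id\otimes P_U^\perp)\widetilde C_{p+1}
\]
is thin.

\emph{Step 2: locating the range of $X$.} Let $U_1$ be the span of the functions
$u_p^ef(u_p)$ with $e\in[n^2]$ and $f\in\cP_{(\rho_p-\xi)\ell_p}$. Let
$\Pi'=P_{U_1}^\perp$ act on the variable $u_p$. Expanding $\widetilde C_p$ by
types gives $X=\sum_\br X_\br$, with $n^{\cO(1)}$ terms. Fix a column of $X_\br$
and all row variables except $u_{p-1}$ and $u_p$. By \eqref{eq:type}, the entry
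is then a constant multiple of
\begin{equation}\label{eq:profile}
\prod_{i=p-1}^{p}e^{\iu\beta_iu_i/2^{\ell_i}}\pi_{\ell_i,r_i}(u_i,v_i),
\qquad\beta_i=\theta(v_i+2^{\ell_i}v_{i+1})\in[0,1].
\end{equation}

Put $t_i=r_i/\ell_i$, and consider the conditions of Lem.~\ref{lem:rigid}. If (a)
fails, then $\|X_\br\|\le\tau^{\kappa_p+\xi-o(1)}$ by Lem.~\ref{lem:type}. If (b)
fails, the same lemma puts $X_\br$ within negligible distance of a matrix of rank
at most $\Delta N^{-\xi+o(1)}$. If (c) fails, Taylor expansion in
\eqref{eq:profile} shows that $\Pi'X_\br$ is negligible. Together these types
contribute a thin matrix to $\Pi'X$.

The remaining types have $|t_i-\rho_i|\le\zeta$, so their entries are at most
$\tau^{\kappa_p-\zeta-o(1)}$ in modulus. For $|\beta|\le1$ and $s\in[2^\nu]$,
\[
e^{\iu\beta s/2^\nu}=\prod_{l\in[\nu]}\bigl(1+s_l(e^{\iu\beta2^{-l-1}}-1)\bigr).
\]
Dropping the terms of degree above $k$ changes this function by at most
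$2^{\nu-k^2/2}\le\tau^{2\zeta-o(1)}$. Do this for both exponentials in
\eqref{eq:profile}, sum over the remaining types, and apply $\Pi'$. We obtain a
matrix $Y$ such that $\Pi'X-Y$ is thin. By \eqref{eq:zeta}, the range of $Y$ lies
in
\[
Z=\CC^{2^{n_{p-2}}}\otimes\cP_{(\rho+\delta)\ell}\otimes U_2\otimes\CC^\cJ,
\qquad U_2:=\Pi'\cP_{(\rho_p+\zeta)\ell_p+k}.
\]

\emph{Step 3: cancelling $B$.} By Lem.~\ref{lem:trans} and \eqref{eq:zeta}, we
have $\|By\|\ge\|y\|/3$ on a subspace $Z'\subset Z$ of codimension at most
\[
2^{n_{p-2}}\cdot2^{\ell(1+H(\rho)-\delta)}\cdot N^{\cH_p}2^{\delta\ell/2}
=\cO(\Delta2^{-\delta\ell/2}).
\]
Here we used $n_{p-2}+\ell=n_{p+1}-m$. Let $Y'$ be obtained by projecting the
columns of $Y$ orthogonally onto $Z'$. The rank of $Y-Y'$ is at most this
codimension, so $\Pi'X-Y'$ is thin. By Step~1, $B\Pi'X=\Pi'BX$ is thin, and hence
so is $BY'$. The restriction of $B$ to $Z'$ has a left inverse of norm at most
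$3$. Therefore $Y'$ is thin, and so is $\Pi'X$.

\emph{Step 4: fixing $v$.} The matrix $\Pi'X$ is block diagonal in $v$, with
blocks $\Psi_v\Pi'E_v\widetilde C_p$, and $\Psi_v$ is unitary. Hence for some
$v\in\cJ$,
\[
\rank_{\tau^{\kappa_p+c}}\bigl[E_v^*\Pi'E_v\widetilde C_p\bigr]
\le\Delta N^{-c}/|\cJ|=2^{n_p-m}N^{\cH-c+o(1)}.
\]
Now $E_v^*\Pi'E_v$ is an orthogonal projection in the variable $u_p$. Its kernel
$E_v^*U_1$ has dimension at most $n^22^{\ell_pH(\rho_p-\xi)}$. Thus $\theta$ is
$(p,\eta')$-deficient for a small $\eta'>0$ that depends only on the fixed
constants.
\end{proof}

\begin{theorem}[Lower bound at one frequency]\label{thm:lower}
With the parameters fixed in this section, for each $\eta>0$ and most
$\theta\in\Theta_n$,
\[
\rank_{\tau^{\kappa+\eta}}C_n(e^{\iu\theta})>N^{1-\mu+\cH-\eta}.
\]
\end{theorem}

\begin{proof}
Deleting columns does not increase singular values. So a frequency violating the
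inequality is $(2q+1,\eta)$-deficient, with $U=0$. Apply Lem.~\ref{lem:step} for
$p=2q,\dots,2$, and then Lem.~\ref{lem:base}. It follows that the frequency lies
in one of the $2q-1$ exceptional sets.
\end{proof}

\section{Small singular values of $R^n_n$}\label{sec:main}

It remains to build finitely supported images from individual frequencies. We
use the matrix $A^\sharp(z):=(z-1)^nA_n(z)^{-1}$. By Lem.~\ref{lem:dual}, its
entries are signed powers of $z$ with exponents in $[-N,n]$. For an integer
$D\ge1$ and a polynomial $b(z)$ with values in $\CC^N$, define an array $x$ with
$N$ columns by
\begin{equation}\label{eq:image}
\hat x(z)=\beta(z)^nA^\sharp(z)b(z),\qquad\beta(z)=\frac1D\sum_{k\in[D]}z^k .
\end{equation}
The levels \eqref{eq:level} and the identity \eqref{eq:symbol} make sense for
arrays of any height, and vertical translation does not affect norms. Since
$|(z-1)\beta(z)|\le2/D$ on the unit circle,
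\begin{equation}\label{eq:small}
\|R^n_n[x]\|\le(2/D)^n\|b\|,
\end{equation}
where $\|b\|$ is the Euclidean norm of the coefficients.

\begin{lemma}\label{lem:images}
Fix $0<\alpha<1$ and $\eta>0$. For large $n$ there are $\alpha'>\alpha$,
independent of $n$, and a space of $N\times N$ images of dimension at least
$N^{F(\alpha)-\eta}$, supported in the first $N/4$ columns, on which
$\|R^n_n[x]\|\le2^{-\alpha'n^2}\|x\|$.
\end{lemma}

\begin{proof}
We first check that $F(\alpha)$ is approached by parameters of the kind used in
Sec.~\ref{sec:lower} with $\mu(1-\kappa)>\alpha$. Take a maximizer in
\eqref{eq:F}; we may assume $\rho_1,\rho_2\le1/2$. If $\kappa>0$, shrink
$\rho_1,\rho_2$ slightly. If $\kappa=0$, the maximum is at most $2(1-\alpha)$, and
we instead take any parameters with $\mu$ slightly above $\alpha$ and
$\rho_1=\rho_2=0$. In both cases the constraint becomes strict. A further small
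perturbation gives $a_1,a_2>0$ and $0<\kappa<1/2$. Some $\lambda>0$ in
\eqref{eq:gibbs} produces this value of $\kappa$, and by concavity it maximizes
$\cH$ for the given $q,a_1,a_2,\kappa$. So we may fix parameters and
$0<\eta_0<\eta/2$ with
\[
2(1-\mu)+\cH>F(\alpha)-\eta/2,\qquad\mu(1-\kappa-\eta_0)>\alpha .
\]

By Thm.~\ref{thm:lower} and Lem.~\ref{lem:dual}, for most $\theta\in\Theta_n$
there is a subspace $Y_\theta\subset\CC^N$ of dimension at least
$N^{1-\mu+\cH-\eta_0}$ on which $A^\sharp(e^{\iu\theta})$ is bounded below by
$\tau^{\kappa+\eta_0}$. By averaging, some rotation of the $N$th roots of unity
has at least $N^{1-\mu-o(1)}$ nodes $e^{\iu\theta}$ of this kind. Consider the
polynomials $b$ of degree less than $N$ that take values in $Y_\theta$ at these
nodes and vanish at the others. They form a space of dimension at least
$N^{2(1-\mu)+\cH-\eta_0-o(1)}$.

Define $x$ by \eqref{eq:image} with $D=2^m$. It occupies at most $n2^m+2N+n$
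consecutive rows, which is less than $4N$ because $\mu<1$. Let $b\ne0$. By
Parseval's identity, $\|b(z)\|\ge\|b\|$ at some node $z=e^{\iu\theta}$. There
$\theta\in\Theta_n$, so $|\beta(z)|\ge1/2$ and
\[
\sqrt{4N}\,\|x\|\ge\|\hat x(z)\|\ge2^{-n}\tau^{\kappa+\eta_0}\|b\|.
\]
Thus $b\mapsto x$ is injective, and \eqref{eq:small} gives
$\|R^n_n[x]\|\le\tau^{1-\kappa-\eta_0-o(1)}\|x\|$.

Translate $x$ into the first $N$ columns of a $4N\times4N$ image. The two
additional levels only duplicate the data, and together they double its norm.
Replacing $n+2$ by $n$ affects only the $o(1)$ terms.
\end{proof}

\begin{theorem}[Distribution of the small singular values]\label{thm:main}
For each fixed $0<\alpha<1$,
\[
\lim_{n\to\infty}\frac1n\log\cN_n(\alpha)=F(\alpha),
\]
with $F$ given by \eqref{eq:F}. Moreover $F(\alpha)=H(\alpha)$ for
$4/5\le\alpha<1$, and $F(\alpha)=2-\alpha\log3+\cO(\alpha^2)$ as $\alpha\to0$.
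\end{theorem}

\begin{proof}
The limit follows from Thm.~\ref{thm:upper} and Lem.~\ref{lem:images}.

Let $\alpha\ge4/5$. Then $q=1$, $a_2=1-2a_1$ and $\mu=1-a_1$, so the constraint
implies $2a_1(1-\rho_1)+a_2(1-\rho_2)\ge\alpha(1+a_1)$. Put $t=\alpha/(1-\alpha)$
and use $H(\rho)+k(1-\rho)\log t\le\log(1+t^k)$ for $k=1,2$. The objective in
\eqref{eq:F} is then at most
\[
H(\alpha)+a_1\bigl[2+\log(\alpha^2+(1-\alpha)^2)-\alpha\log t\bigr].
\]
The bracket is at most $2+\log\frac{37}{49}-\frac85<0$ for $\alpha\le6/7$, and at
most $2-\frac67\log6<0$ for $\alpha\ge6/7$. The value $H(\alpha)$ is attained at
$a_1=0$, $\rho_2=1-\alpha$.

Let $\alpha\le3/4$. The choice $\mu=4\alpha/3$, $\rho_1=\rho_2=1/4$ gives
$F(\alpha)\ge2-\alpha\log3$. The objective is at most $2-\mu$, so a maximizer has
$\mu\le\alpha\log3$. Put $y=a_1(1-\rho_1)+a_2(1-\rho_2)$. The constraint gives
$\alpha\le\mu(q+1)y\le(1+\mu)y$. From $H(\rho)\le2-(1-\rho)\log3$ we conclude
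\[
F(\alpha)\le2-y\log3\le2-\frac{\alpha\log3}{1+\alpha\log3}.\qedhere
\]
\end{proof}

\section{Noise amplification of SPIFE}\label{sec:spife}

We recall the construction of \cite{LORR}. The full ADRT is
$S^n_{(n)}\cdots S^n_{(1)}$, where $S^n_{(m)}=\Id_4\otimes S^n_m$ for $m\ge2$, and
the cross-quadrant level $S^n_{(1)}$ applies $S^n_1$ to the four copies of the
image. Let $M$ be the coordinate projection that keeps those first-level sums
whose two pixels lie in the same aligned $2\times2$ block. SPIFE is the left
inverse
\begin{equation}
\cS_n:=S^{n+}_{(1)}S^{n\dagger}_{(2)}\cdots S^{n\dagger}_{(n)},\qquad
S^{n+}_{(1)}:=(MS^n_{(1)})^\dagger M ;
\end{equation}
see \cite[Sec.~5]{LORR} and \cite[Lem.~6.3]{Rim26}. Everything below also holds
with $M=\Id$.

Each of the six pairs of pixels in a block is summed in two quadrants, so
$G=S^{n\top}_{(1)}MS^n_{(1)}$ satisfies $G\ge4\Id$. The matrix $S^n_{(1)}$ has at
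most two ones in each row and eight in each column, so $G\le16\Id$. Let $y$ be
supported on the slope-zero entries of one quadrant. These entries belong to
disjoint pairs of pixels, each inside a block, so $My=y$ and
$\|S^{n\top}_{(1)}y\|=\sqrt2\|y\|$. Since
$S^{n+}_{(1)}=G^{-1}S^{n\top}_{(1)}M$, we obtain
\begin{equation}\label{eq:cross}
\|S^{n+}_{(1)}\|\le\tfrac12,\qquad
\|S^{n+}_{(1)}y\|\ge\tfrac{\sqrt2}{16}\|y\|\quad\text{for such }y .
\end{equation}
The cross-quadrant level thus damps errors of this kind by at most a constant
factor.

\begin{theorem}[Instability of SPIFE]\label{thm:spife}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For each fixed $0<\alpha<1$, at least $N^{F(\alpha)-o(1)}$ singular
values of $\cS_n$ exceed $N^{\alpha\log N}$.
\item[(ii)] $\frac1{12}(N/2\pi)^{n-1}\le\|\cS_n\|\le(2N)^{n-1}$ for all large $n$.
\item[(iii)] $\|(R^n_n)^\dagger\|=N^{n-\log n+\cO(1)}$.
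\end{enumerate}
In particular, $\|\cS_n\|/\|(R^n_n)^\dagger\|=N^{\log\log N+\cO(1)}$.
\end{theorem}

\begin{proof}
(i) A vector $y$ as in \eqref{eq:cross} is an $N\times N/2$ array. By
\eqref{eq:level}, the levels $2,\dots,n$ act on it as the levels $1,\dots,n-1$ act
on an image of that size. Let $y$ be the left half of an image from
Lem.~\ref{lem:images}, and put $b=S^n_{(n)}\cdots S^n_{(2)}y$. Then
$\|b\|\le2^{-\alpha'n^2}\|y\|$. The levels are injective, so $y\mapsto b$ is
injective and $\cS_nb=S^{n+}_{(1)}y$. Now apply \eqref{eq:cross}.

(ii) At a root of $z^{2N}=-1$, a level \eqref{eq:level} splits into $2\times2$
blocks of norm at most $2$ whose determinants have modulus $|1-z|\ge1/N$. By
Parseval's identity, $\|S^{n\dagger}_{(m)}\|\le2N$ for $m\ge2$. This gives the
upper bound.

For the lower bound, note that a level is a direct sum over the pairs of strips
and the input slopes $s$. For $s=0$, the range of the summand is the hyperplane
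$\sum_hg(h,0)=\sum_hg(h,1)$ in $\CC^{2N+1}$. The orthogonal projection of
$(g(\cdot,0),g(\cdot,1))=(\phi,0)$ onto it is $(\phi-c,c)$, where
$c=\sum_h\phi(h)/(2N+1)$. Solving \eqref{eq:level}, we find that the
pseudo-inverse returns $f_1=V\phi$, where the $N\times N$ matrix $V$ is defined by
\[
f_1(0)=c,\qquad f_1(h+1)-f_1(h)=2c-\phi(h).
\]
Place $\phi$ at slope zero of one quadrant and let all other data vanish. Each
pseudo-inverse produces slope-zero data only, and after $n-1$ of them the last
strip holds $V^{n-1}\phi$. By \eqref{eq:cross},
$\|\cS_n\|\ge\frac{\sqrt2}{16}\|V^{n-1}\|$.

Suppose $a\ne1$ satisfies $a^N(a+1)=2$. The sequence defined by $f(0)=1$ and
$f(h+1)=af(h)+2$ then has $f(N)=0$. For $\phi=(1-a)f$, summing the recursion over
$h\in[N]$ gives $c=1$, and so $V\phi=f$. Hence $1/(1-a)$ is an eigenvalue of $V$.
With $a=1+\zeta/N$ the equation reads $2(e^\zeta-1)+\cO(1/N)=0$, uniformly for
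bounded $\zeta$. By Rouch\'e's theorem it has a root $\zeta=2\pi\iu+\cO(1/N)$.
Therefore $\|V^{n-1}\|\ge(1-o(1))(N/2\pi)^{n-1}$, and $\sqrt2/16>1/12$.

(iii) Let $b=R^n_n[x]$. For $|z|>1$,
\[
\hat x(z)=\sum_{k\ge n}\binom{k-1}{n-1}z^{-k}A^\sharp(z)\hat b(z).
\]
The exponents in $A^\sharp\hat b$ are at most $2N$, so only $k\le3N$ contributes
to the pixels of the square. Thus $|x(i,j)|\le\binom{3N}{n-1}\|b\|_1$. Since
$(n-1)!=N^{\log n+\cO(1)}$, the upper bound follows.

Conversely, use \eqref{eq:image} with $D=\lfloor(N-1)/n\rfloor$ and with $b$ the
unit vector at slope zero. This gives the Thue--Morse pattern
$\hat x(z)_j=(-1)^{|j|}z^{n-|j|}\beta(z)^n$, which occupies at most $nD+1\le N$
consecutive rows. Each column sums to $\pm1$, so $\|x\|\ge1$. By
\eqref{eq:small}, $\|R^n_n[x]\|\le(2/D)^n=N^{-n+\log n+\cO(1)}$.
\end{proof}

The quantity $(N/2\pi)^{n-1}$ in (ii) is about $7\cdot10^7$, $2\cdot10^{11}$ and
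$2\cdot10^{15}$ for $N=2^7$, $2^8$ and $2^9$. Although (ii) is an asymptotic
statement, these values are consistent with the range $N\le2^8$ in which SPIFE is
found usable in double precision in \cite{LORR}. The comparison \eqref{eq:norms}
contains factors $N^{\cO(1)}$, so it does not conflict with the advantage over
the single-quadrant inversion formula that is measured there at these sizes.

\section{Conclusion}

For each fixed $0<\alpha<1$, we have determined up to a factor $N^{o(1)}$ how
many singular values of the single-quadrant ADRT lie below $N^{-\alpha\log N}$
(Thm.~\ref{thm:main}). At this precision the spectra of the levels do compose,
by a rule in which the choice of singular value repeats every $m$ levels at
frequency $2^{-m}$. To the same precision, SPIFE has at least as many unstable
directions (Thm.~\ref{thm:spife}), because it combines the quadrants only at its
last step.

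Two questions are not settled here. The expansion of $F$ at zero suggests that
$N^23^{-r+o(r)}$ singular values lie below $N^{-r}$ whenever $r\to\infty$ with
$r=o(n)$, but our induction handles only a bounded number of segments. Our
results also do not determine the smallest singular value of the full
four-quadrant ADRT, which the computations in \cite{Rim26} indicate is far
larger.

\end{document}
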